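\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsfonts, amssymb, amsthm, amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\DeclareMathOperator{\re}{Re}

\title{A Short Proof of an Upper Bound on\\ Spatial Degrees of Freedom in Line-of-Sight MIMO}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle

\begin{abstract}
Desgroseilliers, L\'ev\^eque and Preissmann modeled a line-of-sight channel between two clusters of $n$ nodes by the matrix $G=(e^{-2\pi i m y_j z_k})$. For independent uniform $y_j,z_k\in[0,1]$ and $m\gg\sqrt n$, they showed that $\log\det(I+GG^*)=O(\min(n,m)\log n)$ with high probability. We prove this in a few lines, from Taylor's formula and a dimension count. The proof covers every choice of points in $[0,1]$ and every $m\ge\log n$. A separate argument bounds the capacity of the exact channel, with at most one more factor $\log n$, when $m$ is at least a fixed power of $n$ and the clusters are at least one side length apart.
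\end{abstract}

\section{Introduction}
This paper gives an elementary proof of an upper bound on the spatial degrees of freedom of a multiple-input multiple-output (MIMO) link between two clusters of nodes in the plane. Propagation is by line of sight: at wavelength $\lambda$, the gain between a transmitter $k$ and a receiver $j$ at distance $r_{jk}$ is
\begin{equation} \label{eq:los}
h_{jk} = \frac{e^{2\pi i r_{jk}/\lambda}}{r_{jk}}.
\end{equation}

The degrees of freedom count the data streams that the link can carry in parallel. With independent fading, they grow linearly in the number $n$ of antennas on each side \cite{T99}. Geometry can impose a lower ceiling, of order $\sqrt A/\lambda$ in a network of area $A$ \cite{FMM09}. For two square clusters of area $A$ at distance $d$, with $\sqrt A\le d\le A/\lambda$, the relevant parameter is
$$
m = \frac{A}{\lambda d}.
$$
Indeed, randomly placed nodes achieve $\min(n,m)$ degrees of freedom, up to logarithmic factors \cite{LC12,OLT13}.

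To obtain a converse, Desgroseilliers, L\'ev\^eque and Preissmann \cite{DLP13} (see also \cite{DLP13b}) replaced the matrix \eqref{eq:los} by an approximate model $G$. Their main theorem bounds $\log\det(I+GG^*)$ by a constant times $\min(n,m)\log n$, with high probability, when $m\gg\sqrt n$. Its proof combines a concentration inequality, an expansion of the determinant into minors, Fredholm theory and a decay estimate for the eigenvalues of the sinc kernel. Bonami and Karoui \cite{BK17} later compared the spectrum of $GG^*$ directly with that of the sinc operator. For random points and $m=n^\delta$, $1/2<\delta<1$, they found the leading term $(2-\delta)\,m\log n$. Both approaches rely on the spectral theory of that operator.

We show in Section \ref{sec:spat} that the theorem of \cite{DLP13} requires neither this theory nor any probability. The first $O(m)$ terms of the exponential series reproduce $G$ almost exactly, and each term is a matrix of rank one.

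This truncation is a standard tool of numerical analysis. The closest statement we know is Lemma 1 of Cand\`es, Demanet and Ying \cite{CDY07}; see also \cite{RT18}. Separated expansions of $e^{ixy}$ were used to bound singular values of Fourier submatrices by O'Neil and Rokhlin \cite{OR07} and by Barnett \cite[Section 4]{B22}. Our observation is that the crudest such expansion replaces the whole argument of \cite{DLP13} and gives a stronger statement.

Section \ref{sec:discuss} is a supplement, on which this proof does not depend. For $d\ge\sqrt A$ and $m$ at least a fixed power of $n$, it treats the exact matrix \eqref{eq:los}. The corresponding conclusion of \cite{DLP13} was conditional on an unproved approximation.

\section{Spatial degrees of freedom} \label{sec:spat}
We keep the setting of \cite{DLP13}. Two squares of area $A$ face each other across a gap of width $d$. One holds $n$ transmitters and the other $n$ receivers. In normalized coordinates $x_j,y_j,w_k,z_k\in[0,1]$,
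$$
r_{jk} = \sqrt{(d+\sqrt A\,(x_j+w_k))^2 + A\,(y_j-z_k)^2}.
$$
In the random model, all these coordinates are independent and uniform. With power $P$ per node and $H=(h_{jk})$, the capacity is
$$
C_n = \max_{Q\ge0\,:\,Q_{kk}\le P\ \forall k} \log\det(I+HQH^*).
$$
Logarithms are natural throughout. The regime studied in \cite{DLP13} is described by two assumptions:

\smallskip
1) $A$ and $d$ are positive powers of $n$, and $\sqrt A\le d\le A/\lambda$;

\smallskip
2) $P=(d+\sqrt A)^2/n$.

\smallskip
For comparison, here is the lower bound of \cite{OLT13}, in the form quoted in \cite[Theorem 1]{DLP13}. None of our proofs uses it.

\begin{thm} \label{thm:lb}
In the random model with 1) and 2), there is a constant $K_1>0$ for which $C_n\ge K_1\min(n,m/\log m)$ with high probability as $n\to\infty$.
\end{thm}

In the other direction, an admissible $Q$ has trace at most $nP$, so $Q\le nPI$ and
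\begin{equation} \label{eq:cap}
C_n \le \log\det(I+nP\,HH^*).
\end{equation}
The substitute for $\sqrt{nP}\,H$ proposed in \cite{DLP13} is the $n\times n$ matrix $G$ with entries
$$
g_{jk} = e^{-2\pi i m y_j z_k}.
$$
Our main statement is the following.

\begin{thm} \label{thm:ub}
Let $n\ge2$ and $m\ge\log n$. For all points $y_1,\ldots,y_n,z_1,\ldots,z_n\in[0,1]$,
$$
\log\det(I+GG^*) \le 150\,\min(n,m)\,\log n.
$$
\end{thm}

Since $\sqrt n\ge\log n$, this contains \cite[Theorem 3]{DLP13}, which assumes $m\gg\sqrt n$ and asserts the inequality, with an unspecified constant, with high probability in the random model. We state the dimension count separately, because it will serve twice.

\begin{lem} \label{lem:rank}
Let $B$ and $L$ be $n\times n$ matrices, with $L$ of rank at most $R$. If $|B_{jk}|\le b$ and $|B_{jk}-L_{jk}|\le\eta$ for all $j,k$, then
$$
\log\det(I+BB^*) \le \min(n,R)\,\log(1+n^2b^2) + n^3\eta^2.
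$$
\end{lem}

\begin{proof}
By the Cauchy--Schwarz inequality, $\|Bv\|\le nb\|v\|$ for all $v$, and $\|Bv\|=\|(B-L)v\|\le n\eta\|v\|$ for $v\in\ker L$. So all eigenvalues $\mu$ of $B^*B$ are at most $n^2b^2$. At most $R$ of them exceed $n^2\eta^2$, since otherwise the span of their eigenvectors would contain a nonzero vector of $\ker L$. Now sum $\log(1+\mu)$ over the $n$ eigenvalues, using $\log(1+\mu)\le\mu$ for those not exceeding $n^2\eta^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ub}]
Let $R=\lceil 47m\rceil$ and
$$
L_{jk} = \sum_{p=0}^{R-1} \frac{(-2\pi i m)^p}{p!}\; y_j^p\, z_k^p.
$$
Each term is a function of $j$ times a function of $k$, so $L$ has rank at most $R$. For real $t$, Taylor's formula gives $|e^{it}-\sum_{p<R}(it)^p/p!|\le|t|^R/R!$. As $R!\ge(R/e)^R$ and $2\pi e^2<47$,
$$
|g_{jk}-L_{jk}| \le \Big(\frac{2\pi e m}{R}\Big)^{R} \le e^{-R} \le n^{-2}.
$$
Lemma \ref{lem:rank} with $b=1$ and $\eta=n^{-2}$ yields
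$$
\log\det(I+GG^*) \le \min(n,R)\,\log(1+n^2) + 1.
$$
The theorem follows, because $R\le49m$, $1+n^2\le n^3$ and $1\le3\min(n,m)\log n$.
\end{proof}

\section{Discussion} \label{sec:discuss}
The matrix $G$ comes from a quadratic approximation of the distances $r_{jk}$. To return to $H$, \cite[Claim 2]{DLP13} asserts that $\log\det(I+nPHH^*)$ and $\log\det(I+GG^*)$ are asymptotically equivalent, on heuristic and numerical grounds. We neither prove nor use that claim. Instead, we apply Lemma \ref{lem:rank} to the exact matrix.

\begin{thm} \label{thm:exact}
Fix $\delta>0$. Suppose that $n\ge2$, $d\ge\sqrt A$, $m\ge n^\delta$ and that 2) holds. Put
$$
q = \bigg\lceil \frac{\log n}{\log(2d/\sqrt A)} \bigg\rceil.
$$
Then, for all positions of the nodes in their squares,
$$
C_n \le \log\det(I+nP\,HH^*) \le K\min(n,mq)\,\log n,
$$
where $K$ depends only on $\delta$.
\end{thm}

If $d/\sqrt A$ is at least a fixed positive power of $n$, then $q$ is bounded and we recover the order $\min(n,m)\log n$. In all cases $q\le\lceil\log_2 n\rceil$.

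The proof expands the channel in $O(m)$ plane waves, with angles of order $\sqrt A/d$. Such expansions are familiar from fast algorithms for wave scattering \cite{R90,MC96}, and the error estimate is the usual stationary phase argument. For a general study of low rank approximation of the kernel \eqref{eq:los}, see \cite{EZ18}.

\begin{proof}
The first inequality is \eqref{eq:cap}. Put $\epsilon=\sqrt A/d\le1$, so that $d/\lambda=m/\epsilon^2$. For given $j,k$, write
$$
\zeta_{jk} = 1+\epsilon(x_j+w_k)+i\epsilon(y_j-z_k) = \rho\,e^{i\alpha}.
$$
Then $r_{jk}=d\rho$, $1\le\rho\le\sqrt{10}$ and $|\alpha|\le\epsilon$. The matrix $B=\sqrt{nP}\,H$ has entries
$$
B_{jk} = (1+\epsilon)\,\rho^{-1}\,e^{2\pi i r_{jk}/\lambda},
$$
of modulus at most $2$. If $m>n$, Lemma \ref{lem:rank} with $L=B$ gives the result, so assume $m\le n$. Let $N=\lceil 2+2/\delta\rceil$. All implied constants below depend only on $\delta$.

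\smallskip
{\em Plane waves.} Fix once and for all a smooth function $\chi:\mathbb R\to[0,1]$, equal to $1$ on $[-3/2,3/2]$ and supported in $(-2,2)$. Define
\begin{align*}
\phi(u) &= \rho\,\epsilon^{-2}\cos(\epsilon u-\alpha),\\
f(u) &= \chi(u)\,\cos\Big(\frac{\epsilon u-\alpha}{2}\Big)\,e^{2\pi i m\phi(u)}.
\end{align*}
With $M=20m$, Poisson's summation formula reads
\begin{equation} \label{eq:poisson}
\frac1M\sum_{\ell\in\mathbb Z} f(\ell/M) = \sum_{\nu\in\mathbb Z}\int f(u)\,e^{-2\pi i\nu Mu}\,du.
\end{equation}
On $[-2,2]$ we have $|\epsilon u-\alpha|\le3\epsilon$, hence $|\phi'|\le3\rho<10$. Also $|\phi^{(p)}|\le\rho$ for $p\ge2$. For $\nu\ne0$, the phase of the $\nu$th integrand is $2\pi m\nu\,\psi(u)$, where $\psi(u)=\phi(u)/\nu-20u$. Here $10\le|\psi'|\le30$, and the higher derivatives of $\psi$ are uniformly bounded. Integrating by parts $N$ times shows that this integral is $O((m|\nu|)^{-N})$. The terms $\nu\ne0$ therefore sum to $O(m^{-N})$.

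For $\nu=0$, substitute $t=(2/\epsilon)\sin((\epsilon u-\alpha)/2)$. On $[-2,2]$ we have $|t|\le3$ and
$$
\frac{dt}{du}=\cos\Big(\frac{\epsilon u-\alpha}{2}\Big)\ge\cos\frac32>0,
$$
and every derivative of $t$ is bounded by $1$. Moreover $m\phi(u)=r_{jk}/\lambda-m\rho t^2/2$. Hence
$$
\int f(u)\,du = e^{2\pi i r_{jk}/\lambda}\int\widetilde\chi(t)\,e^{-\pi i m\rho t^2}\,dt,
$$
where $\widetilde\chi(t)=\chi(u(t))$, extended by zero. This function is supported in $[-3,3]$, and each of its derivatives is uniformly bounded. It equals $1$ for $|t|\le\frac12\cos\frac32$, because $t=0$ corresponds to $u=\alpha/\epsilon\in[-1,1]$.

Replacing $\widetilde\chi$ by $1$ gives Fresnel's integral, whose value is $e^{-i\pi/4}(m\rho)^{-1/2}$. The error is the improper integral of $(1-\widetilde\chi(t))\,e^{-\pi i m\rho t^2}$. Integrate it by parts $N$ times, using
$$
e^{-\pi i m\rho t^2} = \frac{-1}{2\pi i m\rho t}\;\frac{d}{dt}\,e^{-\pi i m\rho t^2}.
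$$
The boundary terms vanish. Each step gains a factor $1/m$ and leaves an amplitude that is zero for $|t|\le\frac12\cos\frac32$ and $O(t^{-2})$ elsewhere. So the error is $O(m^{-N})$, and \eqref{eq:poisson} becomes
$$
\frac1M\sum_{\ell} f(\ell/M) = \frac{e^{-i\pi/4}}{\sqrt{m\rho}}\;e^{2\pi i r_{jk}/\lambda} + O(m^{-N}).
$$
Multiply by $(1+\epsilon)\,e^{i\pi/4}\sqrt{m/\rho}$, and note that $m^{1/2-N}\le n^{-2}$. With $\theta_\ell=\epsilon\ell/M$, we obtain
\begin{equation} \label{eq:waves}
B_{jk} = \sum_{|\ell|<2M} \gamma_\ell\,\re\big(e^{i\theta_\ell/2}\zeta_{jk}^{-1/2}\big)\,W^{(\ell)}_{jk} + O(n^{-2}),
\end{equation}
where powers take their principal values and
\begin{align*}
\gamma_\ell &= (1+\epsilon)\,e^{i\pi/4}\,\chi(\ell/M)\,\sqrt m/M,\\
W^{(\ell)}_{jk} &= \exp\big(2\pi i\,(d/\lambda)\,\re(e^{-i\theta_\ell}\zeta_{jk})\big).
\end{align*}
The sum has at most $81m$ terms, and $\sum_\ell|\gamma_\ell|\le9\sqrt n$. Neither $\theta_\ell$ nor $\gamma_\ell$ depends on $j,k$.

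\smallskip
{\em Counting the rank.} Split $\zeta_{jk}=a_j+c_k$, where
\begin{align*}
a_j &= \epsilon\,(x_j-\tfrac12)+i\epsilon\,(y_j-\tfrac12),\\
c_k &= 1+\epsilon\,(w_k+\tfrac12)+i\epsilon\,(\tfrac12-z_k).
\end{align*}
This shows that $W^{(\ell)}_{jk}$ is a function of $j$ times a function of $k$. Next, $\re c_k\ge1$ and $|a_j|\le\epsilon/\sqrt2\le\sqrt{\epsilon/2}$, so
$$
\zeta_{jk}^{-1/2} = \sum_{p\ge0}\binom{-1/2}{p}\,a_j^p\;c_k^{-p-1/2},
$$
and the $p$th term has modulus at most $(\epsilon/2)^{p/2}$. Keeping the first $5q$ terms makes an error of at most $4(\epsilon/2)^{5q/2}\le4n^{-5/2}$, by the definition of $q$.

Let $L_{jk}$ be the sum in \eqref{eq:waves} after this truncation. Then $|B_{jk}-L_{jk}|=O(n^{-2})$. Taking real parts at most doubles the number of product terms, so $L$ has rank at most $81m\cdot10q$. Lemma \ref{lem:rank} gives
$$
\log\det(I+BB^*) \le \min(n,810\,mq)\log(1+4n^2)+O(1),
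$$
as required.
\end{proof}

\section{Conclusion and perspectives}
The main theorem of \cite{DLP13} holds because, for $m\ge\log n$, the matrix $G$ is entrywise within $n^{-2}$ of a matrix of rank $O(m)$. The distribution of the points plays no role. In particular, taking $y_j=j/n$ in Theorem \ref{thm:ub} gives the same upper bound for the Vandermonde matrices $(e^{-2\pi i m j z_k/n})$, a case left open in \cite[Section IV]{DLP13}.

For the exact channel, consider the random model with 1), 2) and $m\ge n^\delta$. Theorems \ref{thm:lb} and \ref{thm:exact} together show that, with high probability, the capacity is of order $\min(n,m)$ up to logarithmic factors.

Our estimates concern orders of magnitude and do not recover the leading constant found in \cite{BK17} for $G$. We have also not determined whether the factor $q$ in Theorem \ref{thm:exact} is necessary when $d$ is comparable to $\sqrt A$.

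\end{document}
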